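\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\pd}{\partial}
\newcommand{\mc}{\mathcal}

\begin{document}

\title{Sharp robustness limits for graded amplitude codes of certainty\\ in ring attractor networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A ring attractor network can hold a remembered angle in the position of an activity bump, and the certainty of that memory in its amplitude. A continuum of amplitudes requires fine tuning, and staircase firing rate functions have been proposed as a robust substitute. We determine what resolution this robustness costs, and whether any other monotone firing rate function does better. For cosine connectivity and a wide range of amplitudes, we solve the design problem exactly. If neighboring amplitudes differ by a factor of at most $q$, the gain can vary by at most an explicit factor $\kappa(q)$, close to $1+0.542(\ln q)^{3/2}$ for $q$ near one. A geometric staircase attains this bound and is essentially the only optimizer. For general smooth even connectivity, we study \emph{graded codes}: families of $K$ bumps, each with one rounded peak, whose profiles are Lipschitz in their amplitude. For every bounded monotone firing rate, inputs of size $O(K^{-3/2})$ can move such a code between levels. For a class of Mexican hat kernels, we construct staircases that withstand all inputs below a constant multiple of $K^{-3/2}$. The largest graded code tolerating perturbations of size $\delta$ then has order $\delta^{-2/3}$ levels. When connectivity and noise have finitely many Fourier modes, the best attainable barrier against weak noise has order $K^{-5/2}$.
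\end{abstract}

\maketitle

\section{\label{sec:intro}Introduction}

During the delay period of a spatial working memory task, the remembered location can be read from the position of a localized bump of neural activity~\cite{Compte2000,Wimmer2014}. The height of the bump offers a second coordinate, which several models use to store the certainty of the estimate~\cite{Carroll2014,Kutschireiter2023}. These coordinates have different origins. Rotational symmetry supplies a continuum of positions, whereas a continuum of amplitudes requires recurrent feedback to cancel decay exactly. Amplitude is also sensitive in more detailed circuits. In connectome-constrained models of the fly compass trained without noise, raising all weights by one percent usually makes it run away~\cite{Yad2026}.

A standard remedy is to replace the continuum by many discrete attractors~\cite{Koulakov2002,Goldman2003,Brody2003}. Cihak and Kilpatrick~\cite{Cihak2024} applied this idea to bump amplitude by giving a neural field a staircase firing rate function. Using simulations and a fixed-shape approximation, they found that a staircase with a few steps holds a few amplitudes robustly. They described a tradeoff between robustness and flexibility, and left the limit of many steps for future work. The value of the proposal depends on that tradeoff. How many levels of certainty can a bump hold at a given tolerance to mistuning? Is a staircase the right nonlinearity, and if so, which staircase?

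Related theories address other aspects of analog memory. Quantizing bump \emph{position} leads to an optimal number of attractors in the presence of noise~\cite{Kilpatrick2013}. Information-theoretic arguments bound diffusion along a continuous attractor~\cite{Burak2012}, and invariant manifold theory bounds the drift along a perturbed one~\cite{Sagodi2024}. Discrete tuning curves have been found to maximize information in feedforward codes~\cite{Nikitin2009}. To our knowledge, no earlier work bounds the robustness of an amplitude code over all firing rate functions, or identifies the best one.

We answer these questions for the neural field model of Section~\ref{sec:model}. For cosine connectivity we find the exact tradeoff over a wide amplitude range, and show that only a geometric staircase achieves it (Theorem~\ref{thm:opt}). Quantization is thus a consequence of optimal robustness. For general smooth even kernels, a code of $K$ rounded bumps whose profiles are Lipschitz in amplitude tolerates perturbations of order at most $K^{-3/2}$ (Theorem~\ref{thm:upper}). Staircases attain this order for a class of Mexican hat kernels that includes the difference of von Mises functions in Ref.~\cite{Cihak2024} (Theorem~\ref{thm:lower}). Section~\ref{sec:stoch} gives the corresponding $K^{-5/2}$ law for weak noise with finitely many modes. All proofs treat the full field equation, with no fixed-shape approximation.

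The exponents have a simple origin. When the peak of a bump exceeds a threshold by $h$, it recruits an interval of width proportional to $h^{1/2}$. A step of height $h$ therefore adds feedback of order $h^{3/2}$. Lower steps are crossed on the flanks of the bump, where spatial integration smooths them. Our task is to show that no monotone nonlinearity can do better, and that this weak restoring force controls the full dynamics.

\section{\label{sec:model}Model equations}

We consider a neural field on the ring $x\in[-\pi,\pi)$,
\begin{align}
\pd_t u=-u+g\,w*f(u)+I(x,t). \label{model}
\end{align}
The kernel $w$ is smooth and even, $*$ is convolution on the ring, and the gain $g>0$ equals one unless stated otherwise. The firing rate $f$ is nondecreasing and right continuous. A \emph{staircase} is a positive combination of Heaviside functions $H(u-\theta)$.

We write $\|\cdot\|$ for the $C^2$ norm in $x$. Inputs are locally integrable in time with values in $C^2$, and solutions are paths in $C^2$ that satisfy the time-integrated form of Eq.~(\ref{model}). Since $f$ may jump, we do not rely on uniqueness: our retention results hold for every solution. The input also represents structural error. For bounded $f$, the following changes each amount to an input with $\|I\|=O(\delta)$: changing the gain by $\delta$, adding a smooth heterogeneity $\delta w_1(x,y)$ to the weights, or changing $f$ uniformly by at most $\delta$.

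For general kernels we must say when a collection of bumps forms an amplitude code. Let $0\le f\le1$, and let $U_1,\dots,U_K$ be even solutions of $U=w*f(U)$ with increasing amplitudes $A_k=U_k(0)$. They form a \emph{graded code} with constant $L$ if, for some $x_*\in(0,\pi)$ and all $k$,
\begin{subequations}\label{graded}
\begin{align}
&U_k'(x)\le -x/L \quad\text{on } [0,x_*], \label{G1}\\
&f(U_k(x))=0 \quad\text{on } [x_*,\pi], \label{G2}\\
&\|U_{k+1}-U_k\|\le L\,(A_{k+1}-A_k). \label{G3}
\end{align}
\end{subequations}
The first two conditions describe one rounded peak on a silent background. The third makes amplitude the coordinate that distinguishes the states. It holds for proportional profiles, which is the ansatz of Ref.~\cite{Cihak2024}. It also holds when the rates $f(U_k)$ increase pointwise with $k$ and $w>0$ on $[0,x_*]$, since both sides are then comparable to $\int[f(U_{k+1})-f(U_k)]dx$. A code is \emph{$\delta$-robust} if no solution with $\sup_t\|I\|\le\delta$ leads from one of its levels to another.

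We call $w$ a \emph{Mexican hat} if it has a zero $x_0\in(0,\pi/2]$ such that
\begin{align}
w'<0 \text{ on } (0,x_0],\qquad w<0 \text{ on } (x_0,\pi]. \label{hat}
\end{align}
One example is $\cos x$. Another is the kernel of Ref.~\cite{Cihak2024}, $w=1.5e^{-20z}-0.5e^{-z}$ with $z=1-\cos x$, which vanishes only at $z=(\ln3)/19$ and decreases until $z=(\ln 60)/19$.

The letters $c$ and $C$ denote positive constants that may change between lines. They depend only on $w$ and, where these appear, on $L$ and the noise covariance.

\section{\label{sec:determ}Deterministic analysis}

We begin with cosine connectivity, where the optimal firing rate function can be found exactly and conditions~(\ref{graded}) are not needed. We then show that the resulting exponent governs graded codes for general kernels.

\subsection{Stationary solutions of the cosine network}

Let $w=\cos x$ and $I=0$. All Fourier modes other than the first decay, and $u=A(t)\cos(x-\Delta)$ solves Eq.~(\ref{model}) when $A'=A[gR(A^2)-1]$, where
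\begin{align}
R(s)=\frac{\Phi(s)}{s},\qquad
\Phi(s)=\int\sqrt{(s-\tau)_+}\,\mu(d\tau). \label{Phi}
\end{align}
Here $\mu$ is the image of the positive measure $2\,df(\theta)$ under $\theta\mapsto\theta^2$. This follows by superposition from
\begin{align*}
\int_{-\pi}^{\pi} H(A\cos y-\theta)\cos y\,dy=2\sqrt{(1-\theta^2/A^2)_+}.
\end{align*}
Bumps correspond to roots of $gR(A^2)=1$, and are linearly stable up to rotation where $R'<0$.

For $q>1$, define the \emph{geometric staircase} by $f_q(u)=0$ for $u\le0$ and
\begin{align}
f_q(u)=c_q\,q^j\quad\text{for } q^j\le u<q^{j+1},\quad j\in\mathbb Z. \label{geo}
\end{align}
Its feedback is
\begin{align*}
\Phi_*(s)=m_*\sum_{j\in\mathbb Z}q^j\sqrt{(s-q^{2j})_+},
\end{align*}
where $m_*=2c_q(1-1/q)$, and we choose $c_q$ so that $\Phi_*(1)=1$. With $Q=q^2$, the ratio $R_*=\Phi_*/s$ satisfies $R_*(Qs)=R_*(s)$. Since $\Phi_*$ is strictly concave on $[1,Q]$, the function $R_*$ rises from $1$ to a single maximum there and returns to $1$. We denote this maximum by
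\begin{align}
\kappa(q)=\max_{1\le A\le q}
\frac{\sum_{j\ge0}q^{-j}\sqrt{A^2-q^{-2j}}}
{A^2\sum_{j\ge0}q^{-j}\sqrt{1-q^{-2j}}}. \label{kappa}
\end{align}
Bumps exist exactly when $1/\kappa(q)\le g\le1$. For gains strictly inside this range, each interval $(q^j,q^{j+1})$ contains one stable amplitude, and consecutive stable amplitudes have ratio $q$. Appendix~\ref{app:zeta} shows that, as $q\to1$,
\begin{align}
\kappa(q)&=1+c_*(\ln q)^{3/2}+O\big((\ln q)^2\big), \label{asym}\\
c_*&=\frac{4\sqrt2}{\pi}\Big[\max_{0<\xi\le1}\zeta(-\tfrac12,\xi)-\zeta(-\tfrac12,1)\Big]\approx0.542,\nonumber
\end{align}
where $\zeta$ is the Hurwitz zeta function.

\subsection{The optimal firing rate function}

A \emph{$q$-ladder} is a list of bump amplitudes $A_0<\dots<A_n$, stable or not, with $A_{i+1}\le qA_i$. It represents every value in $[A_0,A_n]$ to within a factor $q$. We ask how far the gain can fall before the ladder is lost.

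\begin{theorem}\label{thm:opt}
Let $w=\cos x$, and let $f$ be any nondecreasing function with a $q$-ladder at gain $g_1$.

(a) If a bump of amplitude $A\in[A_0,A_n]$ exists at gain $g$, then
\begin{align}
\frac{g_1}{g}\le\kappa(q)+\frac{A_0^2}{4A^2}. \label{main}
\end{align}

(b) Suppose the ladder continues downward, with amplitudes tending to zero. If a bump of amplitude $A\le A_n$ exists at gain $g$, then $g_1/g\le\kappa(q)$. The staircase $f_q$ attains equality.

(c) If equality holds in (b) and $f(u)=0$ for $u<0$, then $g_1f(u)=\lambda f_q(u/\lambda)$ for some $\lambda>0$ and all $u\le A$.
\end{theorem}

Thus a gain reduction slightly beyond $\kappa(q)$ removes every bump in the upper part of a long ladder, whatever the firing rate function. Finite staircases come arbitrarily close to the optimum. Deleting the steps of $f_q$ above $A$ leaves $R_*(A^2)$ unchanged, and deleting those below $q^{-J}$ changes it by $O(q^{-J}/A)$.

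The difficulty in the proof is that feedback at one amplitude depends on all lower thresholds. Irregular spacing low in the ladder might therefore strengthen a level higher up. We exclude this with two lemmas, proved in Appendix~\ref{app:compare}. The first bounds the feedback in a gap by the feedback below it. Its kernel is the classical exit distribution of a one-sided $3/2$-stable process from an interval~\cite{Bertoin1996}, although we verify it directly.

\begin{lemma}\label{lem:poisson}
For $1<s<b$ and $t<1$, put
\begin{align*}
\omega=\sqrt{\frac{s-1}{b-1}},\quad
P(t)=\frac1\pi\sqrt{\frac{s-1}{1-t}}\,\frac{b-s}{(s-t)(b-t)}.
\end{align*}
Then $\omega+\int_0^1P\,dt\le1$, and every $\Phi$ of the form~(\ref{Phi}) satisfies
\begin{align}
\Phi(s)\le\omega\Phi(b)+\int_0^1P(t)\Phi(t)\,dt. \label{poisson}
\end{align}
Equality holds if and only if $\mu$ has no mass in $(1,b)$.
\end{lemma}

The second lemma describes a shortened gap in the geometric staircase. Let $\Phi_-$ be the sum of the terms of $\Phi_*$ with $j\le-1$. For $1<b\le Q$, define
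\begin{align}
\Phi_b(s)=\Phi_-(s)+m(b)\sqrt{(s-1)_+}, \label{Phib}
\end{align}
with $m(b)$ chosen so that $\Phi_b(b)=b$. Put $R_b=\Phi_b/s$.

\begin{lemma}\label{lem:arch}
We have $m(b)>0$ and, for $1<s\le b$,
\begin{align}
R_b(s)\le R_*(s),\qquad R_b(s)\le R_*(s/b). \label{arch}
\end{align}
The first inequality is strict if $b<Q$. Moreover, for every $\rho>0$,
\begin{align}
\int_1^bR_b(t)\frac{dt}{t}\le\int_\rho^{\rho b}R_*(t)\frac{dt}{t}. \label{window}
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Replace $f$ by $g_1f$ and put $s_i=A_i^2$. Then $R(s_i)=1$ and $R(A^2)=g_1/g$. Let $\tilde\Phi=\Phi-s_0/4$ and $\tilde R=\tilde\Phi/s$. We prove by induction on $i$ that
\begin{align}
\int_{\rho s_i}^{s_i}\tilde R(t)\frac{dt}{t}\le\int_\rho^1R_*(t)\frac{dt}{t}
\quad\text{for all } 0<\rho<1. \label{order}
\end{align}
The function $\Phi(t)/\sqrt t$ is nondecreasing. For $t\le s_0$ this gives $\Phi(t)\le\sqrt{s_0t}\le t+s_0/4$, so $\tilde R\le1\le R_*$. This proves the case $i=0$.

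Assume Eq.~(\ref{order}) for some $i<n$. Replacing $\Phi(s)$ by $\Phi(s_is)/s_i$, and likewise for $\tilde\Phi$, we may take $s_i=1$ and $s_{i+1}=b\le Q$. Fix $s\in(1,b)$. Because $\omega+\int_0^1P\le1$, inequality~(\ref{poisson}) also holds for $\tilde\Phi$. The function $t^2P(t)$ vanishes at zero and has positive derivative on $(0,1)$. By Fubini's theorem and the induction hypothesis,
\begin{align}
\int_0^1P\tilde\Phi\,dt
&=\int_0^1\big(\rho^2P(\rho)\big)'\int_\rho^1\tilde R(t)\frac{dt}{t}\,d\rho\nonumber\\
&\le\int_0^1P\Phi_*\,dt. \label{layer}
\end{align}
Now $\tilde\Phi(b)\le b$, while $\Phi_b$ equals $\Phi_*$ on $[0,1]$ and gives equality in Lemma~\ref{lem:poisson}. Hence
\begin{align}
\tilde\Phi(s)\le\omega b+\int_0^1P\tilde\Phi\,dt\le\Phi_b(s)\le\Phi_*(s)\le\kappa s. \label{chain}
\end{align}
In particular, $\tilde R\le R_b$ on $[1,b]$.

If $\rho\ge1/b$, the second inequality of Eq.~(\ref{arch}) now gives Eq.~(\ref{order}) for $i+1$. If $\rho<1/b$, split the integral at $1$ and use the induction hypothesis and Eq.~(\ref{window}):
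\begin{align*}
\int_{\rho b}^b\tilde R\frac{dt}{t}
\le\int_{\rho b}^1R_*\frac{dt}{t}+\int_\rho^{\rho b}R_*\frac{dt}{t}.
\end{align*}
This completes the induction. Equation~(\ref{chain}) gives $\tilde R\le\kappa$ on $[s_0,s_n]$, which is (a).

Moving the lowest rung toward zero proves the bound in (b). Equality holds for $f_q$ with $A_i=q^i$, $g_1=1$ and $g=1/\kappa$.

In the same limit, Eq.~(\ref{order}) holds with $R$ in place of $\tilde R$, so Eqs.~(\ref{layer}) and~(\ref{chain}) hold for $\Phi$. Suppose $R(A^2)=\kappa$. Then $s=A^2$ lies inside a gap, which we rescale to $(1,b)$, and every inequality in Eq.~(\ref{chain}) is an equality. The first shows that $\mu$ has no mass in $(1,b)$. The second forces equality in Eq.~(\ref{order}) for every $\rho$, so $\Phi=\Phi_*$ on $[0,1]$. The third forces $b=Q$. Lemma~\ref{lem:poisson} then gives $\Phi=\Phi_*$ on $[0,Q]$. Finally,
\begin{align*}
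\int_0^s\frac{\Phi(t)}{\sqrt{s-t}}\,dt=\frac\pi2\int(s-\tau)_+\,\mu(d\tau),
\end{align*}
so $\Phi$ determines $\mu$ on $[0,Q)$. Since $f$ vanishes for negative inputs, this determines $f$ below $q$. Undoing the scaling proves (c).
\end{proof}

\subsection{Limits on robustness for general connectivity}

For other kernels, the shape of a bump changes with its amplitude and there is no exact scalar equation. We can still bound robustness by computing the input needed to move the network along the straight line between two levels.

\begin{theorem}\label{thm:upper}
Let $w$ be smooth and even, let $0\le f\le1$ be nondecreasing, and consider a graded code with $K\ge2$ levels and constant $L$. For at least half of the $K-1$ neighboring pairs, there are solutions leading from $U_k$ to $U_{k+1}$ and from $U_{k+1}$ to $U_k$, each in time $T=K^{1/2}$, with
\begin{align*}
\sup_t\|I\|\le CK^{-3/2},\qquad \int_0^T\|I\|^2dt\le CK^{-5/2}.
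\end{align*}
The constant $C$ depends only on $w$ and $L$.
\end{theorem}

\begin{proof}
Write the feedback from an active interval $[-a,a]$ as
\begin{align}
\Omega(a)(x)=\int_{-a}^aw(x-y)\,dy. \label{Omega}
\end{align}
Let $d_k=A_{k+1}-A_k$, $\phi=U_{k+1}-U_k$, and $v_\lambda=U_k+\lambda\phi$ for $0\le\lambda\le1$. Since $0\le f\le1$, we have $\|v_\lambda\|\le C$ and $\sum_kd_k\le C$.

Each $v_\lambda$ satisfies Eqs.~(\ref{G1}) and~(\ref{G2}). For $df$-almost every $\theta$, the set $\{v_\lambda\ge\theta\}$ is therefore empty or an interval $[-a_\lambda,a_\lambda]\subset(-x_*,x_*)$. Put $a_\lambda=0$ when it is empty. As $v_0$ and $v_1$ are stationary,
\begin{align}
v_\lambda-w*f(v_\lambda)=\int\big[&(1-\lambda)\Omega(a_0)+\lambda\Omega(a_1)\nonumber\\
&-\Omega(a_\lambda)\big]\,df(\theta). \label{resid}
\end{align}
The bracket vanishes for $\theta\ge A_{k+1}$. For $A_k-d_k<\theta<A_{k+1}$, Eq.~(\ref{G1}) gives $a_\lambda\le C\sqrt{d_k}$, so the bracket has norm at most $C\sqrt{d_k}$.

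For $\theta\le A_k-d_k$, the bound on $v_\lambda''$ gives $a_\lambda\ge c\sqrt{A_k-\theta}$. Differentiating $v_\lambda(a_\lambda)=\theta$ with respect to $\lambda$, we find
\begin{align*}
\dot a=-\frac{\phi(a)}{v_\lambda'(a)},\qquad
\ddot a=-\frac{2\phi'(a)\dot a+v_\lambda''(a)\dot a^2}{v_\lambda'(a)}.
\end{align*}
By Eq.~(\ref{graded}), $|\dot a|\le Cd_k/a$ and $|\ddot a|\le Cd_k^2/a^3$. The bracket is an interpolation error, so its norm is at most $Cd_k^2(A_k-\theta)^{-3/2}$.

Let $\varrho_k$ be the largest norm of the residual~(\ref{resid}) over $\lambda$. The three cases combine to give
\begin{align}
\varrho_k\le C\int_{\theta<A_{k+1}}\frac{d_k^2\,df(\theta)}{(A_{k+1}-\theta+d_k)^{3/2}}. \label{rho}
\end{align}

Group the pairs into classes $d\le d_k<2d$, where $d$ runs over integer powers of two. A class has at most $C/d$ members, and its values of $A_{k+1}$ are at least $d$ apart. For each $\theta$, the integrands in Eq.~(\ref{rho}) therefore sum over the class to at most $Cd^2\sum_{j\ge1}(jd)^{-3/2}=C\sqrt d$. Since $df$ has total mass at most one, the $\varrho_k$ in a class sum to at most $C\sqrt d$. For every $\delta>0$, it follows that
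\begin{align*}
\#\{k:\varrho_k>\delta\}\le C\sum_d\min\Big\{\frac{\sqrt d}{\delta},\frac1d\Big\}\le C\delta^{-2/3}.
\end{align*}

For large enough $C$, at most a quarter of the pairs thus have $\varrho_k>CK^{-3/2}$, and at most a quarter have $d_k>C/K$. For any remaining pair, the path $u(t)=v_{t/T}$ solves Eq.~(\ref{model}) with $I=\phi/T+u-w*f(u)$, and $\|I\|\le Ld_k/T+\varrho_k\le CK^{-3/2}$. The reversed path obeys the same bound.
\end{proof}

\subsection{Staircases that attain the limit}

Both exponents in Theorem~\ref{thm:upper} are sharp for Mexican hat kernels.

\begin{theorem}\label{thm:lower}
Let $w$ satisfy Eq.~(\ref{hat}). There are constants $L,c,K_0>0$ with the following property. For each $K\ge K_0$, some staircase $0\le f\le1$ with $2K+3$ steps has a graded code $U_1,\dots,U_K$ with constant $L$, and there are disjoint closed intervals $\mc W_k\ni A_k$. Every solution that starts within $c/K$ of a rotation of $U_k$, and whose input satisfies
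\begin{align}
\int_s^t\|I\|\,dt'\le c\big[K^{-3/2}(t-s)+K^{-1}\big] \label{budget}
\end{align}
for all $0\le s<t$, has $\max_xu(x,t)\in\mc W_k$ at all times.
\end{theorem}

Condition~(\ref{budget}) holds if $\sup_t\|I\|\le cK^{-3/2}$. By the Cauchy--Schwarz inequality, it also holds if $\int_0^\infty\|I\|^2dt\le c^2K^{-5/2}$. No symmetry of the input is required, so the bump may travel around the ring while retaining its level. Theorems~\ref{thm:upper} and~\ref{thm:lower} together give the capacity of graded codes.

\begin{corollary}
Fix a Mexican hat $w$ and a sufficiently large $L$. For small $\delta$, the largest number of levels in a $\delta$-robust graded code with constant $L$, over all nondecreasing $0\le f\le1$, lies between $c\,\delta^{-2/3}$ and $C\delta^{-2/3}$.
\end{corollary}

We build the code on a stable single-step bump of the kind found by Amari~\cite{Amari1977}. Let $\bar U=\Omega(a)$, $\bar\theta=\bar U(a)$ and $\bar A=\bar U(0)$. When $a=x_0/2$, Eq.~(\ref{hat}) gives
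\begin{align*}
&\bar U'(x)=w(a+x)-w(a-x)<0\quad\text{on }(0,a],\\
&\bar U''(0)=2w'(a)<0,\qquad \bar U<\bar\theta\quad\text{on }(a,\pi].
\end{align*}
These properties persist for slightly larger $a$. We fix such a value, so that $w(a)>0>w(2a)$, and put $D=-\bar U'(a)=w(0)-w(2a)$.

Next we add $n$ small steps, spread over a range $\eta$ that begins at the peak of this bump:
\begin{align}
f(u)=H(u-\bar\theta)+\sum_{j=0}^{n-1}m_jH(u-\bar A-jh). \label{stair}
\end{align}
We use the notation
\begin{align*}
h=\frac\eta n,\quad \sigma=\frac{h}{\sqrt n},\quad
S(\alpha)=\sum_jm_j\sqrt{(\alpha-jh)_+}.
\end{align*}
Appendix~\ref{app:build} chooses the heights to produce a curve of nearly stationary profiles, along which the net feedback alternates in sign.

\begin{lemma}\label{lem:build}
There are constants $\beta\in(0,1/4)$, $\eta_0$, $n_0$, $C$ and a smooth even function $v$ with $v(a)>0$, all depending only on $w$, such that the following holds. For $\eta\le\eta_0$ and even $n\ge n_0$, there are heights $m_j>0$ with $\sum_jm_j\le1$, and a $C^1$ family of even profiles $V_\alpha\in C^8$, $0\le\alpha\le\eta$, satisfying
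\begin{align}
V_\alpha(0)=\bar A+\alpha,\qquad
-V_\alpha+w*f(V_\alpha)=F(\alpha)\,w, \label{branch}
\end{align}
with $F$ continuous, and
\begin{align}
S(\alpha)+\|V_\alpha-\bar U\|_{C^3}+\|\pd_\alpha V_\alpha-v\|\le C\eta. \label{close}
\end{align}
On $[\eta/2,\eta]$ we have $|F|\le C\sigma$ and, for integers $k$,
\begin{subequations}\label{signs}
\begin{align}
F(\alpha)&\ge\beta\sigma &&\text{if } |\alpha/h-k-\tfrac12|\le\beta,\\
F(\alpha)&\le-\beta\sigma &&\text{if } |\alpha/h-k|\le\beta.
\end{align}
\end{subequations}
\end{lemma}

\subsection{Reduced equations for phase and amplitude}

To prove Theorem~\ref{thm:lower}, we decompose a solution into phase, amplitude and remainder, as in Refs.~\cite{Carroll2014,Cihak2024}. We define phase and amplitude by the exact location and height of the peak. The remainder then vanishes to second order at the peak, which is where the feedback from a staircase fails to be Lipschitz.

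\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $n=2K+2$. The constants below do not depend on $\eta$, which we fix at the end. For each of the $K$ integers $n/2\le k\le n-2$, Eq.~(\ref{signs}) gives a zero $\alpha_k$ of $F$ with
\begin{align*}
k+\tfrac12+\beta<\alpha_k/h<k+1-\beta.
\end{align*}
The profiles $V_{\alpha_k}$ are stationary. For small $\eta$, Eq.~(\ref{close}) shows that they satisfy Eq.~(\ref{graded}), with $x_*$ slightly larger than $a$. We assign them the disjoint windows
\begin{align*}
\mc W_k=\bar A+h\,[k+\tfrac12-\beta,\ k+1+\beta].
\end{align*}

A function that is $C^2$-close to a rotation of $\bar U$ has a unique, nondegenerate global maximum. Its location $\Delta$ and height $\bar A+\alpha$ are $C^1$ functions of $u$. Write
\begin{align*}
u=V_\alpha(\cdot-\Delta)+\psi,\qquad \psi(\Delta)=\psi_x(\Delta)=0,
\end{align*}
and define $y$ and $z$ by $\psi(\Delta\pm a)=y\pm z$. We follow the solution while it remains in the closed region
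\begin{align}
\mc O_k=\{u:\ \bar A+\alpha\in\mc W_k,\ \|\psi\|\le\eta\}, \label{tube}
\end{align}
and show that it never reaches the boundary.

\emph{Interfaces.} The remainder moves the two crossings of the threshold $\bar\theta$ outward by $(y\pm z)/D+O(\eta\|\psi\|)$. Consider next a threshold $\bar A+jh$ with $jh<\alpha$. On either side of the peak, let $\rho$ and $\hat\rho$ be the distances to its crossings by $V_\alpha(\cdot-\Delta)$ and by $u$. Both are $O(\sqrt{\alpha-jh})$. The peak is nondegenerate and $\psi$ vanishes there to second order, so $c|\rho^2-\hat\rho^2|\le\|\psi\|\hat\rho^2$. Hence $|\rho-\hat\rho|\le C\|\psi\|\sqrt{\alpha-jh}$. The feedback from all the small steps therefore changes by at most $CS(\alpha)\|\psi\|\le C\eta\|\psi\|$.

Put $w_\xi=w(\cdot-\xi)$ and $E=\eta\|\psi\|+\eta|F|+\|I\|$. We have shown that, in $C^2$,
\begin{align}
\pd_tu={}&-\psi+Fw_\Delta+\frac{y+z}{D}\,w_{\Delta+a}\nonumber\\
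&+\frac{y-z}{D}\,w_{\Delta-a}+O(E). \label{ut}
\end{align}

\emph{Phase and amplitude.} At almost every time, $\alpha'=\pd_tu(\Delta)$ and $\Delta'=-\pd_tu_x(\Delta)/u_{xx}(\Delta)$. Since $u_{xx}(\Delta)=2w'(a)+O(\eta)$,
\begin{subequations}\label{phaseamp}
\begin{align}
\alpha'&=w(0)F+\frac{2w(a)}{D}\,y+O(E), \label{amp}\\
\Delta'&=\frac zD+O(E).
\end{align}
\end{subequations}
By Eq.~(\ref{close}), the remainder obeys
\begin{align*}
\pd_t\psi=\pd_tu-\alpha'v(\cdot-\Delta)+\Delta'\bar U'(\cdot-\Delta)+O(E).
\end{align*}
We evaluate this at $\Delta\pm a$. The motion of these points contributes $\Delta'\psi_x=O(E)$, so
\begin{subequations}\label{yz}
\begin{align}
y'&=\frac{2w(2a)}{D}\,y+w(a)F-v(a)\alpha'+O(E), \label{yeq}\\
z'&=-z+O(E).
\end{align}
\end{subequations}

\emph{Decay of the remainder.} Substituting Eq.~(\ref{amp}) into Eq.~(\ref{yeq}) gives $y'=-\nu y+O(|F|+E)$, where
\begin{align*}
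\nu=\frac2D\big[|w(2a)|+v(a)w(a)\big]>0.
\end{align*}
We also have $\pd_t\psi=-\psi+O(|y|+|z|+|F|+E)$. Let $N=\|\psi\|+C_1(|y|+|z|)$, with $C_1$ a sufficiently large constant. For small $\eta$, the term $\eta\|\psi\|$ in $E$ can be absorbed, and
\begin{align}
N'\le-cN+C(\sigma+\|I\|). \label{decay}
\end{align}

Let $\gamma\in(0,\beta)$ be small and $n\ge\gamma^{-2}$, so that $\sigma\le\gamma h$. Suppose the solution starts within $\gamma h$ of a rotation of $V_{\alpha_k}$, and that $\int_s^t\|I\|\le\gamma[\sigma(t-s)+h]$ for all $s<t$. Then $N(0)\le C\gamma h$. Applying Gronwall's inequality to Eq.~(\ref{decay}), and summing the input over unit time intervals, gives $N\le C\gamma h<\eta$. Integrating Eq.~(\ref{decay}) gives $\int_s^tN\le C\sigma(t-s)+C\gamma h$, and therefore
\begin{align}
\int_s^tE\,dt'\le C(\eta+\gamma)\sigma(t-s)+C\gamma h. \label{Ebound}
\end{align}

\emph{Trapping.} Put $\chi=w(a)/|w(2a)|>0$. Adding $\chi$ times Eq.~(\ref{yeq}) to Eq.~(\ref{amp}) cancels the terms proportional to $y$:
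\begin{align*}
\big[(1+\chi v(a))\alpha+\chi y\big]'=\big[w(0)+\chi w(a)\big]F+O(E).
\end{align*}
Since $|y|\le C\gamma h$, there is a constant $c_1>0$ such that
\begin{align}
\Big|\alpha(t)-\alpha(s)&-c_1\int_s^tF\,dt'\Big|\nonumber\\
&\le C(\eta+\gamma)\sigma(t-s)+C\gamma h. \label{slow}
\end{align}
Initially $k+\frac12<\alpha/h<k+1$. To reach an endpoint of its window, $\alpha/h$ must cross $[k+1,k+1+\beta]$ upward or $[k+\frac12-\beta,k+\frac12]$ downward. We may take the crossing to occur on a time interval $[s,t]$ during which $\alpha/h$ stays in that band. In either case, Eqs.~(\ref{signs}) and~(\ref{slow}) imply
\begin{align*}
\beta h+c_1\beta\sigma(t-s)\le C(\eta+\gamma)\sigma(t-s)+C\gamma h.
\end{align*}
This is impossible once $\eta$ and $\gamma$ are fixed small enough in terms of $w$.

With $\eta$ fixed, $h$ is comparable to $K^{-1}$ and $\sigma$ to $K^{-3/2}$, so Eq.~(\ref{budget}) with small $c$ implies our assumption on the input. Finally, the staircase~(\ref{stair}) takes values in $[0,2]$. Replacing $u$, $I$ and $f$ by $u/2$, $I/2$ and $f(2\,\cdot)/2$ brings it into $[0,1]$ and changes only the constants.
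\end{proof}

\section{\label{sec:stoch}Stochastic dynamics of bump amplitude}

The bounds on $\int\|I\|^2dt$ determine how rarely weak noise changes the stored level. Suppose that $w$ has finitely many Fourier modes, and so belongs to the space $\mc P_M$ of trigonometric polynomials of degree at most $M$. In this space, consider
\begin{align}
du=\mc F(u)\,dt+\sqrt\epsilon\,dW,\quad \mc F(u)=-u+w*f(u). \label{sde}
\end{align}
The Wiener process $W$ has spatial correlation $\sum_{j=0}^MC_j\cos j(x-y)$, with every $C_j>0$. The drift is measurable and grows at most linearly, so Girsanov's theorem gives a weak solution that is unique in law~\cite{Karatzas1991}. Write $\mathbb P_k$ for its law when $u(0)=U_k$.

\begin{theorem}\label{thm:noise}
Let $w\in\mc P_M$ be even.

(a) For any graded code, any pair provided by Theorem~\ref{thm:upper}, and any $r>0$,
\begin{align*}
\liminf_{\epsilon\to0}\epsilon\ln\mathbb P_k\big(\|u(K^{1/2})-U_{k+1}\|<r\big)\ge-CK^{-5/2}.
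\end{align*}
The same bound holds for the downward transition.

(b) If $w$ is a Mexican hat, every level of the code in Theorem~\ref{thm:lower} satisfies, for every $T>0$,
\begin{align*}
\limsup_{\epsilon\to0}\epsilon\ln\mathbb P_k(T_k\le T)\le-cK^{-5/2},
\end{align*}
where $T_k$ is the exit time of $\max_xu$ from $\mc W_k$.

The constants do not depend on $K$, $r$ or $T$.
\end{theorem}

\begin{proof}
Let $|\cdot|_W$ be the Euclidean norm on $\mc P_M$ defined by the inverse noise covariance. It is equivalent to $\|\cdot\|$. The drift $\mc F$ is continuous at every nonconstant polynomial, because its level sets are finite and $f$ has at most countably many jumps.

(a) Let $\bar u$ be the path of Theorem~\ref{thm:upper}, with input $I$ and duration $T=K^{1/2}$. Let $\tilde{\mathbb P}$ be the law of $\bar u+\sqrt\epsilon W$. By Girsanov's theorem, its relative entropy with respect to $\mathbb P_k$ is
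\begin{align*}
\mc H=\frac{1}{2\epsilon}\,\mathbb E\int_0^T\big|\bar u'-\mc F(\bar u+\sqrt\epsilon W)\big|_W^2\,dt.
\end{align*}
Dominated convergence gives $\epsilon\mc H\to\frac12\int_0^T|I|_W^2dt\le CK^{-5/2}$. The event $\mc E$ in (a) has $\tilde{\mathbb P}(\mc E)\to1$. The claim follows from the entropy inequality $-\tilde{\mathbb P}(\mc E)\ln\mathbb P_k(\mc E)\le\mc H+\ln2$.

(b) Let $\Gamma$ be the set of continuous paths $\xi:[0,T]\to\mc P_M$ with $\xi(0)=0$ for which some solution of
\begin{align*}
u(t)=U_k+\int_0^t\mc F(u)\,dt'+\xi(t)
\end{align*}
stays in the region~(\ref{tube}) until it reaches the boundary, at a time no later than $T$. The drift is bounded and continuous on this region, so $\Gamma$ is closed by the Arzel\`a--Ascoli theorem. Schilder's theorem~\cite{Dembo1998} states that, for closed $\Gamma$,
\begin{align*}
\limsup_{\epsilon\to0}\epsilon\ln\mathbb P(\sqrt\epsilon W\in\Gamma)\le-\inf_{\xi}\frac12\int_0^T|\xi'|_W^2\,dt,
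\end{align*}
where the infimum is over absolutely continuous $\xi\in\Gamma$. By the proof of Theorem~\ref{thm:lower}, each such path has $\int_0^T\|\xi'\|^2dt\ge cK^{-5/2}$. Since $T_k\le T$ implies $\sqrt\epsilon W\in\Gamma$, this proves (b).
\end{proof}

\section{\label{sec:disc}Discussion}

We have determined the tradeoff between resolution and robustness for graded amplitude codes. The results support the choice of a staircase made in Ref.~\cite{Cihak2024}. In the cosine network, the optimum over all monotone firing rate functions is a staircase, and for Mexican hat kernels no monotone function improves on the scaling that staircases achieve. The optimal thresholds form a lattice on a logarithmic scale. This resembles the optimality of equally spaced points in one-dimensional energy and polarization problems~\cite{Cohn2007,Faulhuber2023}. Here the competitors are arbitrary positive measures, so discreteness is part of the conclusion.

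The results also show that spatial structure has a cost. A uniform population $u'=-u+gf_q(u)$ keeps all its levels while the gain varies by a factor of $q$. Levels ten percent apart thus tolerate a ten percent range of gains. For a cosine ring with the same spacing and a wide amplitude range, the leading term of Eq.~(\ref{asym}) allows about $1.6$ percent, and no monotone firing rate does better. Noise imposes a steeper cost, since the best barrier falls as $K^{-5/2}$. These scalings suggest that a circuit of this type should store certainty coarsely. Finely graded amplitudes that survive larger gain changes would point to a mechanism outside Eq.~(\ref{model}), such as hysteresis within neurons or dendrites~\cite{Koulakov2002,Goldman2003}.

Several questions remain. We obtained the exact optimum only for cosine connectivity. For other kernels, the upper bound requires conditions~(\ref{graded}), which exclude flat-topped bumps and codes that vary shape independently of amplitude. The matching construction uses unequal steps and a range of amplitudes that is narrow, though independent of $K$. Theorem~\ref{thm:noise} takes the noise to zero at fixed $K$, and does not describe the crossover to free diffusion of the amplitude. Finally, the exponent $3/2$ comes from the width of a rounded peak in one dimension, so we expect different exponents for bumps that encode several features at once.

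\appendix

\section{\label{app:compare}Comparison of feedback functions}

\begin{proof}[Proof of Lemma~\ref{lem:poisson}]
For $\tau<1<y$, we have the elementary integrals
\begin{align*}
\int_\tau^1\sqrt{\frac{t-\tau}{1-t}}\,\frac{dt}{y-t}&=\pi\Big(\sqrt{\frac{y-\tau}{y-1}}-1\Big),\\
\int_{-\infty}^1\frac{dt}{(y-t)\sqrt{1-t}}&=\frac{\pi}{\sqrt{y-1}}.
\end{align*}
The last factor of $P$ equals $(s-t)^{-1}-(b-t)^{-1}$. The second integral therefore gives $\int_{-\infty}^1P\,dt=1-\omega$. For $0\le\tau\le1$, the first gives
\begin{align*}
\int_\tau^1P(t)\sqrt{t-\tau}\,dt=\sqrt{s-\tau}-\omega\sqrt{b-\tau}.
\end{align*}
Thus a point mass at $\tau\le1$ gives equality in Eq.~(\ref{poisson}). A point mass at $\tau\ge b$ contributes to neither side. For $1<\tau<b$ the integral term vanishes, and $\sqrt{(s-\tau)_+}<\omega\sqrt{b-\tau}$. Integration against $\mu$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:arch}]
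The function $\Phi_-(s)-s$ is strictly concave for $s\ge1/Q$ and vanishes at $1/Q$ and $1$. It is therefore negative for $s>1$, so $m(b)>0$. We have $m(Q)=m_*$. For $b<Q$, the inequality $\Phi_*(b)>b$ gives $m(b)<m_*$. This proves the first inequality of Eq.~(\ref{arch}) and its strictness.

For the second, put $x=s-1$ and
\begin{align*}
\varphi(x)&=s-\Phi_-(s),\\
G(x)&=\Phi_b(s)-s=m(b)\sqrt x-\varphi(x).
\end{align*}
The function $G$ is concave and vanishes at $0$ and $b-1$, so it is nonnegative between them. Also, $\varphi''$ is a positive combination of terms $(x+d)^{-3/2}$ with $d>0$, so $x^{3/2}\varphi''(x)$ increases. Since $\varphi(0)=0$,
\begin{align*}
x\varphi'-\varphi=\int_0^xt\varphi''(t)\,dt\le2x^2\varphi''(x).
\end{align*}
Define $n_b(s)=[\Phi_b(s)-s\Phi_b'(s)]/\sqrt{s-1}$. Direct differentiation gives, for $1<s\le b$,
\begin{align*}
n_b'(s)=\frac{G+(1+x)(2x^2\varphi''-x\varphi'+\varphi)}{2x^{5/2}}\ge0.
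\end{align*}
Now fix $\rho\le1$ and vary $b$, keeping $s=\rho b>1$. Then
\begin{align*}
b\,\frac{d}{db}R_b(\rho b)=\frac{\sqrt{s-1}}{s}\big[b\,m'(b)-n_b(s)\big].
\end{align*}
The left side vanishes when $\rho=1$, so $b\,m'(b)=n_b(b)$. As $n_b$ is nondecreasing, $R_b(\rho b)$ is nondecreasing in $b$. Hence $R_b(\rho b)\le R_Q(\rho Q)=R_*(\rho)$, which is the second inequality.

To prove Eq.~(\ref{window}), let $r(x)=R_*(e^x)$, $\ell=\ln b$ and $\Lambda=\ln Q$. By Eq.~(\ref{arch}), it suffices to show that, for every $\xi$,
\begin{align*}
\int_0^\ell\min\{r(x),r(x-\ell)\}\,dx\le\int_\xi^{\xi+\ell}r(x)\,dx.
\end{align*}
By periodicity we may assume $-\ell\le\xi\le\Lambda-\ell$. If $\xi\le0$, the right side equals
\begin{align*}
\int_0^{\xi+\ell}r(x)\,dx+\int_{\xi+\ell}^\ell r(x-\ell)\,dx,
\end{align*}
and the claim follows. If $\xi\ge0$, then $x+\xi$ lies between $x$ and $x+\Lambda-\ell$. Since $r$ is unimodal on $[0,\Lambda]$, we have $r(x+\xi)\ge\min\{r(x),r(x-\ell)\}$ for $0\le x\le\ell$.
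\end{proof}

\section{\label{app:zeta}Tolerance of finely spaced staircases}

Put $\ell=\ln q$ and $A=q^\xi$ with $0<\xi\le1$. Then $R_*(A^2)$ is a constant multiple of $\sum_{j\ge0}k(\ell(j+\xi))$, where
\begin{align*}
k(x)=e^{-x}\sqrt{1-e^{-2x}},\qquad\int_0^\infty k\,dx=\frac\pi4.
\end{align*}
The function $k(x)-\sqrt{2x}\,e^{-x}$ vanishes at zero, decays exponentially, and has an integrable second derivative. By Euler--Maclaurin summation, its shifted Riemann sums have error $O(\ell^2)$. The expansion of Lerch's function (Ref.~\cite{Erdelyi1953}, Sec.~1.11) gives
\begin{align*}
\sum_{j\ge0}\sqrt{j+\xi}\,e^{-\ell(j+\xi)}
=\frac{\Gamma(3/2)}{\ell^{3/2}}+\zeta(-\tfrac12,\xi)+O(\ell).
\end{align*}
Both estimates are uniform in $\xi$, so
\begin{align*}
\ell\sum_{j\ge0}k(\ell(j+\xi))=\frac\pi4+\sqrt2\,\zeta(-\tfrac12,\xi)\,\ell^{3/2}+O(\ell^2).
\end{align*}
Dividing the maximum over $\xi$ by the value at $\xi=1$ proves Eq.~(\ref{asym}). Numerically, $\zeta(-\frac12,1)\approx-0.2079$, and the maximum of $\zeta(-\frac12,\xi)$ is about $0.0934$, near $\xi=0.303$.

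\section{\label{app:build}Construction of the staircase}

We prove Lemma~\ref{lem:build} in three steps.

\emph{Step 1: profiles for arbitrary heights.} Let $m_j\ge0$ with $\sum_jm_j\le1$. We work in a small ball about $\bar U$ in the space of even $C^8$ functions. There the crossing of $\bar\theta$ is transversal, so $B(V)=w*H(V-\bar\theta)$ is a $C^2$ map. Its derivative at $\bar U$ is $\phi\mapsto\phi(a)(w_a+w_{-a})/D$.

Near the peak, write $V(0)-V(x)=x^2q_V(x)$, where $q_V$ is even, positive and $C^6$. The half-width $\rho(\tau,V)$ at depth $\tau^2$ solves $\rho\sqrt{q_V(\rho)}=\tau$. It is jointly $C^6$ and odd in $\tau$. Since $\Omega$ is also odd, Taylor's theorem gives
\begin{align*}
\Omega(\rho(\tau,V))=\varkappa(V)\,\tau w+\tau^3Y(\tau,V),
\end{align*}
where $\varkappa(V)=2/\sqrt{q_V(0)}$ and $Y$ has bounded derivatives up to second order. When $V(0)=\bar A+\alpha$, the total feedback is therefore
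\begin{align*}
w*f(V)&=B(V)+\varkappa(V)S(\alpha)\,w+Z(\alpha,V),\\
Z(\alpha,V)&=\sum_jm_j\tau_j^3\,Y(\tau_j,V),
\end{align*}
with $\tau_j=\sqrt{(\alpha-jh)_+}$. The map $Z$ is $C^1$. It and its first two $V$-derivatives are $O(\eta^{3/2})$, while $\pd_\alpha Z$ and $\pd_\alpha\pd_VZ$ are $O(\eta^{1/2})$. Away from the points $jh$, we have $\|\pd_\alpha^2Z\|_{C^8}\le CS'(\alpha)$. These bounds are uniform in $n$ and in the heights.

We solve for $(V,\lambda)$ in the system
\begin{align}
V=B(V)+Z(\alpha,V)+\lambda w,\quad V(0)=\bar A+\alpha. \label{ift}
\end{align}
At $\alpha=0$ it has the solution $(\bar U,0)$. Linearizing the first equation there gives $\phi=\phi(a)(w_a+w_{-a})/D+\lambda w$. Evaluation at $a$ and at $0$ yields
\begin{align}
\phi(a)=\frac{\lambda Dw(a)}{2|w(2a)|},\quad
\phi(0)=\lambda\Big[w(0)+\frac{w(a)^2}{|w(2a)|}\Big]. \label{tangent}
\end{align}
Thus $\phi(0)=0$ forces $\lambda=0$ and $\phi=0$. The linearization of Eq.~(\ref{ift}) is injective and is a finite-rank perturbation of the identity, so it is invertible.

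For small $\eta$, the contraction mapping theorem gives a solution $(V_\alpha,\lambda_\alpha)$ on $[0,\eta]$ that is $C^1$ in $\alpha$ and continuous in the heights. With $\Psi(\alpha)=\lambda_\alpha/\varkappa(V_\alpha)$, Eq.~(\ref{branch}) holds with
\begin{align}
F(\alpha)=\varkappa(V_\alpha)\,[S(\alpha)-\Psi(\alpha)]. \label{Fform}
\end{align}
We have $\Psi(0)=0$. Since $\pd_\alpha Z=0$ at $\alpha=0$, the tangent $v=\pd_\alpha V_\alpha|_{\alpha=0}$ and the slope $p=\Psi'(0)$ depend only on $w$. Equation~(\ref{tangent}) with $v(0)=1$ gives $v(a)>0$ and $p>0$. Differentiating Eq.~(\ref{ift}) twice, away from the points $jh$, gives
\begin{align}
|\Psi''|+\|\pd_\alpha^2V_\alpha\|_{C^8}\le C(1+S'). \label{second}
\end{align}

\emph{Step 2: choice of heights.} Given $0<d\le\sigma$, we seek heights for which
\begin{align}
S(kh)=\Psi(kh)-d,\qquad 1\le k\le n. \label{grid}
\end{align}
Put $e_k=\sqrt{k+1}-\sqrt k$, and define $r_k$ by
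\begin{align}
\sum_{j=0}^kr_je_{k-j}=1,\qquad k\ge0. \label{renew}
\end{align}
Kaluza's theorem~\cite{Kaluza1928} states that, for a positive log-convex sequence with $e_0=1$, all nonconstant coefficients of $1/\sum_ke_kz^k$ are nonpositive. Our sequence $e_k=\frac12\int_0^1(k+t)^{-1/2}dt$ is log-convex, and these coefficients are $r_k-r_{k-1}$. Hence $r_k$ is nonincreasing, and Eq.~(\ref{renew}) gives $r_k\sqrt{k+1}\le1$. For $k\ge1$, Eq.~(\ref{renew}) at index $5k$ then gives
\begin{align*}
1\le2\sqrt k\,e_{4k}+r_k\sqrt{4k+1}\le\tfrac12+r_k\sqrt{4k+1}.
\end{align*}
Together with $r_0=1$, this proves
\begin{align}
\tfrac14(k+1)^{-1/2}\le r_k\le(k+1)^{-1/2}. \label{rk}
\end{align}

The increments of $S$ are
\begin{align*}
S((k+1)h)-S(kh)=\sqrt h\sum_{j\le k}m_je_{k-j}.
\end{align*}
Equation~(\ref{grid}) requires them to equal $\xi_k$, where $\xi_0=\Psi(h)-d$ and $\xi_k=\Psi((k+1)h)-\Psi(kh)$ for $k\ge1$. With $\xi_{-1}=0$, this is equivalent to
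\begin{align}
m_k=h^{-1/2}\sum_{j=0}^kr_{k-j}(\xi_j-\xi_{j-1}),\quad0\le k<n. \label{fixed}
\end{align}

Consider heights in the box
\begin{align}
\tfrac12p\sqrt h\,r_j\le m_j\le2p\sqrt h\,r_j. \label{box}
\end{align}
Their sum is at most $4p\sqrt\eta\le1$, so Step 1 applies. By Eq.~(\ref{renew}), $S$ increases by at most $2ph$ across each cell $[kh,(k+1)h]$. The left side of Eq.~(\ref{second}) therefore has integral $O(h)$ over each cell. This proves Eq.~(\ref{close}), and also gives
\begin{align*}
\xi_0&=ph-d+O(h^2),\\
\xi_1-\xi_0&=d+O(h^2),\\
\xi_j-\xi_{j-1}&=O(h^2)\quad\text{for }j\ge2.
\end{align*}
By Eq.~(\ref{rk}), the right side of Eq.~(\ref{fixed}) equals
\begin{align*}
p\sqrt h\,r_k\big[1+O(n^{-1/2})+O(\eta)\big].
\end{align*}
For small $\eta$ and large $n$, it maps the box~(\ref{box}) continuously into itself. Brouwer's fixed point theorem provides heights that satisfy Eq.~(\ref{grid}).

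\emph{Step 3: sign of the feedback.} Let $\alpha=(k+t)h$ with $n/2\le k<n$ and $0\le t\le1$. The function $S-\Psi+d$ vanishes at both ends of this cell. It therefore equals the deviation of $S$ from its chord, minus the deviation of $\Psi$ from its chord. The latter is $O(h^2)$.

The term $j=k$ of $S$ deviates by $m_k\sqrt h\,(\sqrt t-t)$. By Eqs.~(\ref{rk}) and~(\ref{box}), this is comparable to $\sigma\sqrt t\,(1-t)$. The terms $j<k$ are concave, and their total deviation is at most
\begin{align*}
Ch\,t(1-t)\sum_{j<k}\frac{1}{(j+1)^{1/2}(k-j)^{3/2}}\le C\sigma\,t(1-t).
\end{align*}
Hence there are constants $0<c_2\le1$ and $C$, independent of $d$, $\eta$ and $n$, such that
\begin{align*}
S-\Psi+d&\ge c_2\sigma\sqrt t\,(1-t)-Ch^2,\\
S-\Psi+d&\le C\sigma\sqrt t\,(1-t)+Ch^2.
\end{align*}
Choose $d=c_2\sigma/8$, and note that $h^2/\sigma=\eta/\sqrt n$. For large $n$, it follows that $S-\Psi\ge c\sigma$ on a fixed neighborhood of $t=1/2$, and $S-\Psi\le-c\sigma$ on fixed neighborhoods of $t=0$ and $t=1$. Since $\varkappa(V_\alpha)$ lies between two positive constants, Eq.~(\ref{Fform}) gives $|F|\le C\sigma$ and Eq.~(\ref{signs}) for a sufficiently small $\beta$. This completes the proof of Lemma~\ref{lem:build}.\hfill$\square$

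\begin{thebibliography}{99}

\bibitem{Compte2000} A. Compte, N. Brunel, P. S. Goldman-Rakic, and X.-J. Wang, Cereb. Cortex \textbf{10}, 910 (2000).

\bibitem{Wimmer2014} K. Wimmer, D. Q. Nykamp, C. Constantinidis, and A. Compte, Nat. Neurosci. \textbf{17}, 431 (2014).

\bibitem{Carroll2014} S. Carroll, K. Josi\'c, and Z. P. Kilpatrick, J. Comput. Neurosci. \textbf{37}, 29 (2014).

\bibitem{Kutschireiter2023} A. Kutschireiter, M. A. Basnak, R. I. Wilson, and J. Drugowitsch, Proc. Natl. Acad. Sci. USA \textbf{120}, e2210622120 (2023).

\bibitem{Yad2026} M. A. A. Yad and N. T. Nabila, Predictable drift and limits of stability prediction in connectome-constrained models of the fly compass, arXiv:2610.29205 (2026).

\bibitem{Koulakov2002} A. A. Koulakov, S. Raghavachari, A. Kepecs, and J. E. Lisman, Nat. Neurosci. \textbf{5}, 775 (2002).

\bibitem{Goldman2003} M. S. Goldman, J. H. Levine, G. Major, D. W. Tank, and H. S. Seung, Cereb. Cortex \textbf{13}, 1185 (2003).

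\bibitem{Brody2003} C. D. Brody, R. Romo, and A. Kepecs, Curr. Opin. Neurobiol. \textbf{13}, 204 (2003).

\bibitem{Cihak2024} H. L. Cihak and Z. P. Kilpatrick, Robustly encoding certainty in a metastable neural circuit model, arXiv:2405.13182 (2024).

\bibitem{Kilpatrick2013} Z. P. Kilpatrick, B. Ermentrout, and B. Doiron, J. Neurosci. \textbf{33}, 18999 (2013).

\bibitem{Burak2012} Y. Burak and I. R. Fiete, Proc. Natl. Acad. Sci. USA \textbf{109}, 17645 (2012).

\bibitem{Sagodi2024} \'A. S\'agodi, G. Mart\'in-S\'anchez, P. Sok\'o\l, and I. M. Park, Back to the continuous attractor, arXiv:2408.00109 (2024).

\bibitem{Nikitin2009} A. P. Nikitin, N. G. Stocks, R. P. Morse, and M. D. McDonnell, Phys. Rev. Lett. \textbf{103}, 138101 (2009).

\bibitem{Bertoin1996} J. Bertoin, Bull. London Math. Soc. \textbf{28}, 514 (1996).

\bibitem{Amari1977} S. Amari, Biol. Cybern. \textbf{27}, 77 (1977).

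\bibitem{Karatzas1991} I. Karatzas and S. E. Shreve, \emph{Brownian Motion and Stochastic Calculus}, 2nd ed. (Springer, New York, 1991), Sec.~5.3.

\bibitem{Dembo1998} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed. (Springer, New York, 1998), Sec.~5.2.

\bibitem{Cohn2007} H. Cohn and A. Kumar, J. Amer. Math. Soc. \textbf{20}, 99 (2007).

\bibitem{Faulhuber2023} M. Faulhuber and S. Steinerberger, Maximal polarization for periodic configurations on the real line, arXiv:2305.01532 (2023).

\bibitem{Erdelyi1953} A. Erd\'elyi, W. Magnus, F. Oberhettinger, and F. G. Tricomi, \emph{Higher Transcendental Functions}, Vol.~1 (McGraw-Hill, New York, 1953).

\bibitem{Kaluza1928} T. Kaluza, Math. Z. \textbf{28}, 161 (1928).

\end{thebibliography}

\end{document}
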